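\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\im}{Im}

\title{Sharp Logarithmic Horizons for Model Predictive Training\\ of Bounded-Weight Tanh Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) training judges each block of a network by the loss $h$ blocks ahead. It ranges from Forward-Forward ($h=1$) to Back-Propagation (full depth). We determine the accuracy that a given horizon allows, for tanh residual networks with bounded weights, quadratic loss, and well-spread inputs of fixed dimension $n$. For targets close to the identity, at polynomial depth, horizon $h$ acts as a low-pass filter. Its cutoff is $\Lambda^h$ up to a logarithmic factor, where $\Lambda$ is the largest distortion of one block. For $N$ samples with small random displacements, the critical horizon is $\log N/(n\log\Lambda)+O(\log\log N)$: nearly linear depth suffices above it, and superpolynomial depth is necessary below it. The lower bounds hold for any method that keeps its look-ahead losses under control. The upper bounds are attained by the MPC gradient rule, applied to the outer weights of an explicit random network. For worst-case labels of order one we also prove logarithmic thresholds, below which depth $\exp(N^{\Omega(1)})$ is necessary.
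\end{abstract}

\section{Introduction}
Back-Propagation (BP) stores the activations of a whole network, whereas local methods such as Forward-Forward (FF)~\cite{hinton} store those of one block. Ren and Li~\cite{renli} placed both in one family, modelled on Model Predictive Control (MPC). Block $t$ of a depth-$T$ network descends the loss at depth $t+h$, at a memory cost linear in the horizon $h$. For deep linear networks near the identity, they bounded the squared sine of the angle between this gradient and the BP gradient by $O((1-h/T)^3)$. They then used the angle as a proxy for accuracy. The accuracy itself, and the nonlinear case, were left open.

How long must the horizon be for a nonlinear network to fit a given target? The cubic law measures the horizon as a fraction of the depth. In the model studied here, the answer is instead the logarithm of the resolution that the target requires. To act at scale $\delta$, a network with bounded weights can magnify its state by $1/\delta$, act, and undo the magnification. The loss is high until the last step, which takes about $\log(1/\delta)$ blocks. We show that a shorter horizon cannot make up for this with any polynomial number of additional blocks.

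We work with tanh residual blocks whose weights are bounded by a fixed $\kappa<1$, quadratic loss, and inputs spread over a cube of fixed dimension $n$. Put $\Lambda=1/(1-\kappa)$. The lower bounds assume that the look-ahead losses stay below a stated level. This is automatic for receding-horizon control and is a checkable condition for gradient training. Our contributions are the following.
\begin{itemize}
\item For every sufficiently small correction of the identity supported in the middle of the cube, the best error at horizon $h$ and polynomial depth is the Fourier tail of the correction beyond frequency $\Lambda^h$. This holds up to a logarithmic factor in the frequency and a vanishing additive term, for horizons up to a multiple of the logarithm of the inverse amplitude (Theorem~\ref{thm:law}).
\item For $N$ samples with small random displacements, the necessary depth drops from superpolynomial to nearly linear at $h_*=\log N/(n\log\Lambda)$, within a window of width $O(\log\log N)$ (Theorem~\ref{thm:critical}). In these two theorems the upper bound is reached by the gradient of~\cite{renli} with weight decay, acting on outer weights.
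\item For separated labels of order one and $n\ge2$, horizon $O(\log N)$ permits exact interpolation at depth $O(N\log N)$. For some such labels, every horizon up to $(1-\gamma)h_*/2$, including $h=1$, needs depth $\exp(N^{\Omega(1)})$ to make noticeable progress. Here $\gamma\in(0,1)$ is any fixed number (Theorem~\ref{thm:large}).
\item With hidden coordinates and a small weight decay, the worst-case threshold for labels of order one is $(1+o(1))\log N/(n\log(1+\kappa))$ (Theorem~\ref{thm:hidden}).
\end{itemize}

Section 2 reviews earlier work. Section 3 gives the model and the theorems, Section 4 applies them to horizon selection, and Section 5 discusses their limits. The proofs are in the appendix.

\section{Literature Review}
Greedy training~\cite{belilovsky} and overlapping local losses~\cite{loco,gomez} preceded the MPC framework. Wu, Liu and Chen~\cite{wu} recently proved convergence of FF up to an error floor and studied the collapse of its representations. Their analysis concerns single-block losses. Schiller and M\"uller~\cite{schiller} bound the gradient error of truncated backpropagation through time when products of Jacobians decay exponentially. We know of no earlier matching upper and lower bounds on the loss of a nonlinear network as a function of the horizon.

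In approximation theory, Zhang, Shen and Xu~\cite{zhang} build ReLU networks grade by grade with residuals decreasing to zero. They impose no bound on the weights, so their result is consistent with ours. Telgarsky~\cite{telgarsky} showed that the oscillation of a network can grow exponentially with its depth. In our setting the horizon takes over this role from the depth. The resulting frequency cutoff differs from the spectral bias of gradient descent~\cite{rahaman} in that it does not depend on training time.

Several of our tools are borrowed. Bounding the planned cost along a trajectory is standard in MPC~\cite{grune,scokaert}. Moving samples one at a time follows Ruiz-Balet and Zuazua~\cite{ruiz}, and combining one nonlinearity with affine maps is used for universality in~\cite{duan}. The upper bounds use the Fourier analysis of ridge functions~\cite{candes}, an inequality of Ingham type, and the argument behind the randomized Kaczmarz method~\cite{strohmer}. Lemma~\ref{lem:small} is a version of stable analytic extrapolation~\cite{demanet}.

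\section{The Accuracy Attainable with a Given Horizon}
Fix $n\ge1$ and $\kappa\in(0,1)$, and put $\Lambda=1/(1-\kappa)$ and $\Omega=[0,1]^n$. A \emph{block} is a map of $\R^n$ of the form
\begin{equation}\label{eq:block}
f(z)=z+Az+\sum_j v_j\tanh(w_j\cdot z+b_j),\qquad |w_j|\le1,\qquad [f]:=\|A\|_{\rm op}+\sum_j|v_j|\le\kappa .
\end{equation}
The lower bounds allow any number of neurons per block, and the constructions use two. A network of depth $T$ is given by $x(0)=x$ and $x(t+1)=f_t(x(t))$.

We write $\E$ for the average over the data $(x,y)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the associated $L^2$ norm and inner product. As in the analysis of~\cite{renli}, the loss is $L(z)=\frac12\|z-y\|^2$. Put $L_0=L(x)$. Constants $c,C>0$ depend only on $n$, $\kappa$ and the fixed parameters $d,s,Q,\gamma$ below.

\subsection{Look-Ahead Losses}
\begin{definition}
A \emph{plan} is a composition of at most $h$ blocks. A network is \emph{$(h,\epsilon)$-viable} if for every $t<T$ some plan $P_t$ satisfies $\|P_t(x(t))-y\|\le\epsilon$.
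\end{definition}

\begin{remark}
Receding-horizon control keeps a plan, commits one or more of its blocks, and replaces the remainder by a plan of no larger loss. Started from the empty plan, it always produces an $(h,\|x-y\|)$-viable network. This covers exact MPC, warm-started inexact MPC, and greedy training in stages of $h$ blocks.

The gradient of~\cite{renli} for the parameters $u(t)$ of block $t$ is $g_h(u(t))=\nabla_{u(t)}L(x(\min(t+h,T)))$. A network trained with it is $(h,\epsilon)$-viable whenever these $T$ local losses end up at most $\epsilon^2/2$. For $h=T$ this asks only that the final loss be small.
\end{remark}

\subsection{A Network Trained by the MPC Gradient}
Let $\phi(q)=\tanh(q+1)-\tanh(q-1)$ and $K=\Lambda^{h-1}$. A \emph{module} has three parts:
\begin{enumerate}
\item $O(h)$ linear blocks that multiply the state by factors in $[1,1+\kappa]$ with product $K$;
\item the block $z\mapsto z+Kv\,\phi(w\cdot z-Kb)$;
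\item $h-1$ blocks $z\mapsto(1-\kappa)z$.
\end{enumerate}
It computes $z\mapsto z+v\,\phi_{w,b}(z)$, where $\phi_{w,b}(z)=\phi(K(w\cdot z-b))$.

The \emph{zoom network} is a chain of $M$ modules with independent pairs $(w_j,b_j)$, uniform on $\mathbb S^{n-1}\times[-B,B]$. We write $\Ew$ for expectation over these pairs. Only the vectors $v_j$ are trained. They start at zero and are updated simultaneously with weight decay $1/\eta$:
\begin{equation}\label{eq:train}
v_j\leftarrow v_j-\frac{g_h(v_j)+v_j/\eta}{4+1/\eta}.
\end{equation}
This iteration converges (Lemma~\ref{lem:zoom}), and we call its limit the \emph{trained} zoom network. In the theorems below the limit satisfies the bound in \eqref{eq:block}.

\subsection{The Loss--Horizon Law}
Let $x$ be uniform on $\Omega$ and let $y=x+\rho F(x)$, where $F\in L^2(\R^n;\R^n)$ is supported in $[\frac14,\frac34]^n$ and $\|F\|=1$. The network thus refines a representation whose error is $\rho$. Let $\tau_F(K)$ be the $L^2$ norm of the part of $F$ with frequencies $|\omega|>K$.

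\begin{theorem}[Loss--horizon law]\label{thm:law}
Put $\nu=1/(2n+10)$ and fix $d\ge1$. The following hold for all sufficiently small $\rho$, every such $F$, and every $h\ge1$ with $\Lambda^h\le\rho^{-\nu}$.
\begin{enumerate}
\item[(a)] Every $(h,\sqrt\rho)$-viable network of depth at most $\rho^{-d}$ satisfies
\[
\|x(T)-y\|/\rho\ \ge\ \tau_F\big(C\Lambda^h\log(1/\rho)\big)-\rho .
\]
\item[(b)] For suitable $M,B,\eta$ independent of $F$, the trained zoom network has depth at most $1/\rho$, is $(h,\rho)$-viable, and satisfies
\[
\Ew\|x(T)-y\|/\rho\ \le\ \tau_F(\Lambda^{h-1})+C\rho^\nu .
\]
\end{enumerate}
\end{theorem}

The two bounds match for each individual target. Part (a) even allows look-ahead errors far larger than the initial error $\rho$.

The proof of (a) compares the planned outputs at successive depths. They differ by a map that is analytic at scale $\Lambda^{-h}$. A long composition of such maps could have a much smaller scale. Viability keeps every partial composition close to the identity on the data, and we use this to show that polynomially many compositions cost only a constant factor in scale.

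\subsection{The Critical Horizon for a Finite Dataset}
Let $\delta=N^{-1/n}$. We assume that the inputs $x_1,\dots,x_N\in\Omega$ are \emph{quasi-uniform}: for a fixed $Q\ge1$, they are $\delta/Q$-separated and every point of $\Omega$ is within $Q\delta$ of one of them. Throughout, $N$ is sufficiently large. Put
\[
h_*=\frac{\log N}{n\log\Lambda}.
\]

\begin{theorem}[Critical horizon]\label{thm:critical}
Fix $s\ge5$, and let $y_i=x_i+\rho F_i$ with $\rho=N^{-s}$ and $\|F\|=1$.
\begin{enumerate}
\item[(a)] Let $F$ be uniform on the sphere $\|F\|=1$. With probability $1-o(1)$, for every $h\le h_*-6\log_\Lambda\log N$, every $(h,N^{-5})$-viable network of depth at most $N^{c(h_*-h)}$ has loss at least $(1-o(1))L_0$.
\item[(b)] There are $h\le h_*+C$, $B$ and $\eta$ such that, for every $F$ and $M$, the trained zoom network is $(h,\rho)$-viable, has depth $O(M\log N)$, and has expected loss at most $(1-c/N)^ML_0$.
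\end{enumerate}
\end{theorem}

The next two theorems drop the assumption that the displacement is small. Fix $\gamma\in(0,1)$ and write $\Gamma=\exp(cN^{\gamma/(2n)})$, with $c$ sufficiently small. Call the labels \emph{separated} if $|y_i-x_i|\le1$ for all $i$ and the sets $\{x_i,y_i\}$ are at distance at least $N^{-4}$ from one another.

\begin{theorem}[Labels of order one]\label{thm:large}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There are separated labels with $L_0\ge1/16$ such that, for $h\le(1-\gamma)h_*/2$, every $(h,\|x-y\|)$-viable network of depth at most $\Gamma$ has loss at least $L_0-1/\Gamma$.
\item[(b)] For all separated labels and $h\ge C\log N$, some $(h,\|x-y\|)$-viable network of depth $O(N\log N)$ has zero loss.
\end{enumerate}
\end{theorem}

With a bounded number of neurons per block, a dimension count shows that almost every set of labels needs $\Omega(N)$ blocks for an exact fit, however the network is trained. A horizon logarithmic in the depth therefore comes within a logarithmic factor of the best end-to-end depth.

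Finally, let the blocks act on $\R^{n'}$ with $n'\ge2n$. The input is padded with zeros, and the loss reads only the first $n$ coordinates. A plan $P$ at depth $t$ is charged
\[
L(P(x(t)))+\lambda\sum_{f\text{ in }P}[f]^2 .
\]
Call a network \emph{$(h,\lambda)$-affordable} if for each $t<T$ some plan beginning with $f_t$ is charged at most $L_0$. Receding-horizon control on this objective always produces such a network. Put $h_+=\log N/(n\log(1+\kappa))$.

\begin{theorem}[Hidden coordinates and weight decay]\label{thm:hidden}
The following hold with constants independent of $n'$.
\begin{enumerate}
\item[(a)] There are labels with $|y_i-x_i|\le1$ and $L_0\ge1/16$ such that, for $h\le(1-\gamma)h_+$ and $\lambda\ge1/\Gamma$, every $(h,\lambda)$-affordable network of depth at most $\Gamma$ has loss at least $L_0-1/\Gamma$.
\item[(b)] For all labels with $|y_i-x_i|\le1$, all $h\ge h_++C$, $0\le\lambda\le L_0/N^2$ and $M\ge1$, some $(h,\lambda)$-affordable network of depth $M+O(\log N)$ has loss at most $(1-c/N)^ML_0$.
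\end{enumerate}
\end{theorem}

\section{Horizon Selection}
The selection algorithm of~\cite{renli} estimates accuracy from the angle between $g_h$ and $g_T$. At the identity network all states coincide and all Jacobians are the identity, so $g_h=g_T$ for every $h$. The angle measured there cannot detect any of the thresholds above.

In its setting, Theorem~\ref{thm:law} gives a rule that uses only the spectrum of the target. For a desired relative error $\epsilon$, put
\[
K_\epsilon=\min\{K\ge1:\tau_F(K)\le\epsilon\},\qquad h_\epsilon=\lceil\log_\Lambda K_\epsilon\rceil+1,
\]
and suppose that $\Lambda^{h_\epsilon}\le\rho^{-\nu}$. By (b), horizon $h_\epsilon$ reaches expected relative error $\epsilon+C\rho^\nu$. By (a), no horizon below $h_\epsilon-\log_\Lambda\log(1/\rho)-C$ reaches $\epsilon-\rho$ with a viable network of depth at most $\rho^{-d}$.

For example, if $\tau_F(K)\asymp K^{-p}$, then $h_\epsilon=\log(1/\epsilon)/(p\log\Lambda)+O(1)$. In this range the error falls exponentially in the horizon, while the memory grows linearly.

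\section{Discussion}
In these models the horizon determines the finest scale that a network can learn, and polynomial depth changes that scale very little. The results have three main limits.

First, the input dimension and $\kappa$ are fixed, and the lower bounds use analyticity. They do not cover ReLU or unbounded weights. Theorems~\ref{thm:law}--\ref{thm:large} also need the data to fill a region of the state space and the loss to see every coordinate. Theorem~\ref{thm:hidden} replaces these two conditions by weight decay.

Second, for labels of order one the lower bounds are worst-case statements, and Theorem~\ref{thm:large} determines the horizon only up to a constant factor.

Third, viability is an assumption for general gradient training. Our gradient upper bounds train the outer weights of a prescribed architecture and concern the limit of the iteration. The other upper bounds are constructions. We make no claim that training all weights from a standard initialization attains these bounds, at any horizon.

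\appendix
\section{Proofs of the Theorems}
\subsection{Notation and Lemmas}
Put $\Sigma_a=\{z\in\mathbb C^n:|\im z|<a\}$ and $\Omega_R=\{z\in\mathbb C^n:\operatorname{dist}(z,\Omega)<R\}$. A \emph{$\delta$-net} is a subset of $\R^n$ that meets every closed ball of radius $\delta$ centred in $\Omega$.

Let $\mathcal P_k$ be the space of polynomial maps of degree at most $k$ in each variable. If $\psi$ is holomorphic on $\Omega_R$ and $R\le1$, then
\begin{equation}\label{eq:cheb}
\inf_{\pi\in\mathcal P_k}\sup_\Omega|\psi-\pi|\le CR^{-n}e^{-cRk}\sup_{\Omega_R}|\psi| .
\end{equation}
Indeed, $\Omega_R$ contains a product of Bernstein ellipses of parameter $e^{cR}$. The Chebyshev coefficient with multi-index $m$ is therefore at most $2^ne^{-cR|m|_1}\sup|\psi|$, by \cite[Theorem 8.1]{trefethen} in each variable.

Blocks are bijections of $\R^n$, because $f-\id$ is $\kappa$-Lipschitz. For a viable network define
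\[
Z_t=P_t\circ f_{t-1}\circ\cdots\circ f_0,\qquad \Psi_{t,t'}=Z_{t'}\circ Z_t^{-1},\qquad\text{so that}\qquad \Psi_{t,t+1}=P_{t+1}\circ f_t\circ P_t^{-1}.
\]
The lower bounds in Theorems~\ref{thm:law}--\ref{thm:large} are trivial if $L(x(T))>L_0$. In proving them we may thus take $P_0=P_T=\id$. Then $Z_0=\id$ and $Z_T$ is the network.

We use five lemmas, whose proofs follow those of the theorems.

\begin{lemma}\label{lem:plans}
There are $a,c_0\in(0,1)$, depending only on $\kappa$, such that for all blocks $f$ and plans $P,P'$:
\begin{enumerate}
\item[(i)] $f$ is holomorphic on $\Sigma_1$, where $\|Df(z)-I\|_{\rm op}\le\kappa+3|\im z|$ and $|f(z)-z|\le[f](|z|+2)$. It is $\Lambda$-Lipschitz on $\Sigma_a$.
\item[(ii)] $P^{-1}$ is holomorphic and $2\Lambda^h$-Lipschitz on $\Sigma_{c_0\Lambda^{-h}}$. The successive images of this strip under the inverse blocks lie in $\Sigma_{a/2}$.
\item[(iii)] $P'\circ f\circ P^{-1}$ is holomorphic and $2\Lambda^{2h+1}$-Lipschitz on $\Sigma_{c_0\Lambda^{-2h-1}}$.
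\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:small}
There is $C_*=C_*(n)\ge1$ with the following property. Let $R\le1$, $0<\xi\le1/e$ and $\delta\log^2(1/\xi)\le R/C_*$. Suppose that $\psi$ is holomorphic on $\Omega_R$, that $|\psi|\le1$, and that $|\psi|\le\xi$ on $E\cap\Omega$ for some $\delta$-net $E$. Then $|\psi|\le C_*\xi^{7/8}$ on $\Omega_{R/C_*}$.
\end{lemma}

\begin{lemma}\label{lem:res}
There is $C_1=C_1(n,\kappa)$ with the following property. Let $J\ge0$ be an integer, let $\delta\le1/e$, and assume
\[
R:=C_1^{-J-1}\Lambda^{-h}\ge\delta\log^2(1/\delta),\qquad T\le\delta^{-J/2}.
\]
Suppose that $\Pr(|x-p|\le\delta)\ge\mu>0$ for all $p\in\Omega$, and that $\|Z_t(x)-x\|\le\frac12\sqrt\mu\,\delta^4$ for all $t$. Then $Z_T-\id$ extends holomorphically to $\Omega_R$ and is bounded by $1$ there.
\end{lemma}

For a scalar function $\varphi$ of the data, let $\varphi\otimes\varphi$ denote the operator $r\mapsto\varphi\,\E[\varphi r]$.

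\begin{lemma}\label{lem:zoom}
The iteration \eqref{eq:train} converges. In the limit, let $z_j$ be the output of module $j$, with $z_0=x$, and put $r_j=z_j-y$ and $\varphi_j=\phi_{w_j,b_j}(z_{j-1})$. Then
\begin{equation}\label{eq:rec}
r_j=(I+\eta\,\varphi_j\otimes\varphi_j)^{-1}r_{j-1}.
\end{equation}
If $4K\eta\|r_0\|\le\kappa$, the limit consists of blocks \eqref{eq:block} and is $(h,\|r_0\|)$-viable.
\end{lemma}

\begin{lemma}\label{lem:ridge}
Let $z$ and $r$ be $\R^n$-valued functions of the data, and let $K\ge1$.
\begin{enumerate}
\item[(i)] If $|z|\le B-\ell$ with $\ell\ge1$, then
\[
\int_{|\omega|\le K}\big|\E[re^{-i\omega\cdot z}]\big|^2d\omega\le CK^{n+1}\Big(B\,\Ew\big|\E[r\phi_{w,b}(z)]\big|^2+e^{-4K\ell}\|r\|^2\Big).
\]
\item[(ii)] There is $C_2\ge1$ such that, for quasi-uniform inputs with $N$ large, $|z_i-x_i|\le\delta/(4Q)$, $B=\sqrt n+2$ and $C_2\le K\delta\le\Lambda C_2$,
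\[
\sup_{w,b}\|\phi_{w,b}(z)\|^2\le C\delta,\qquad \Ew\big|\E[r\phi_{w,b}(z)]\big|^2\ge c\,\delta\|r\|^2/N .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:law}}
\paragraph{Part (a).} Apply Lemma~\ref{lem:res} with $\delta=\rho^{1/(n+9)}$, $\mu=c\delta^n$ and $J=\lceil2d(n+9)\rceil$. Its hypotheses hold for small $\rho$, since $\|Z_t(x)-x\|\le2\sqrt\rho=o(\delta^{4+n/2})$ and $\nu<1/(n+9)$. Hence $\psi=Z_T-\id$ is bounded by $1$ on $\Omega_R$ with $R=c\Lambda^{-h}$. Cauchy's estimate gives $|\partial_i^j\psi|\le j!R^{-j}$ on $\Omega$.

Put $k=\lceil3\log(1/\rho)\rceil$. Convolve the indicator of $[\frac18,\frac78]$ with $k+1$ centred uniform densities of width $1/(8k)$, and let $\chi$ be the tensor product of $n$ copies of the result. Then $0\le\chi\le1$, $\chi$ is supported in $\Omega$, and $\chi F=F$. Also $|\partial_i^j\chi|\le(16k)^j$ for $j\le k$. By the Leibniz rule, $|\partial_i^k(\chi\psi)|\le(Ck/R)^k$.

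If $|\omega|>K'$, then some $|\omega_i|>K'/\sqrt n$. Plancherel's theorem therefore gives
\[
\tau_{\chi\psi}(K')\le\sqrt n\,\Big(\frac{C\sqrt n\,k}{RK'}\Big)^k\le\rho^2\qquad\text{for }K'=eC\sqrt n\,k/R .
\]
Thus $\rho\,\tau_F(K')\le\|\chi(\rho F-\psi)\|+\rho^2\le\|x(T)-y\|+\rho^2$.

\paragraph{Part (b).} Take
\[
M=\lceil\rho^{-(2n+9)\nu}\rceil,\qquad \eta=\rho^\nu/\sqrt M,\qquad B=\sqrt n+\log(1/\rho).
\]
The depth is $O(hM)\le1/\rho$, and Lemma~\ref{lem:zoom} gives viability. In particular $\|r_j\|\le\rho$ and $\|z_j-x\|\le2\rho$.

Let $S_j=\phi_{w_j,b_j}(x)\otimes\phi_{w_j,b_j}(x)$ and $S=\Ew S_j$. Since $0<\phi\le2$ and $|\phi'|\le1$, we have $0\preceq S_j,S\preceq4I$ and $\|\varphi_j\otimes\varphi_j-S_j\|_{\rm op}\le8K\rho$. So \eqref{eq:rec} gives
\[
r_j=(I-\eta S)r_{j-1}-\eta(S_j-S)r_{j-1}+e_j,\qquad\|e_j\|\le C\rho(\eta^2+\eta K\rho).
\]
The middle terms are martingale differences of norm at most $4\eta\rho$, and $I-\eta S$ is a deterministic operator of norm at most one. With $U=(I-\eta S)^M$ we obtain
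\begin{equation}\label{eq:mean}
\Ew\|r_M-Ur_0\|\le C\rho\,\big(\eta\sqrt M+M\eta^2+M\eta K\rho\big)\le C\rho^{1+\nu}.
\end{equation}
Here we used $M\eta\asymp\rho^{-(n+7/2)\nu}$ and $K\le\rho^{-\nu}$.

Let $G$ be the restriction to $\Omega$ of the part of $F$ with frequencies $|\omega|\le K$. Then $\|F-G\|\le\tau_F(K)$. Take any $r'$ with $\|r'\|=1$ and put $r=Ur'$. Spectral calculus gives $\langle r,Sr\rangle\le1/(M\eta)$. By Plancherel's theorem and Lemma~\ref{lem:ridge}(i),
\[
|\langle UG,r'\rangle|^2=|\langle G,r\rangle|^2\le CK^{n+1}\Big(\frac B{M\eta}+\rho^4\Big)\le C\rho^{2\nu}.
\]
Hence $\|UF\|\le\tau_F(K)+C\rho^\nu$. Since $r_0=-\rho F$, the claim follows from \eqref{eq:mean}. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}
\paragraph{Part (a).} Let $J$ be the largest integer with $C_1^{J+1}\le\Lambda^{(h_*-h)/2}$. Then $J\ge c(h_*-h)$ and
\[
C_1^{-J-1}\Lambda^{-h}\ge\delta\Lambda^{(h_*-h)/2}\ge\delta\log^3N .
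\]
Also $\|Z_t(x)-x\|\le2N^{-5}\le\frac12N^{-1/2}(Q\delta)^4$. So Lemma~\ref{lem:res} applies with $Q\delta$ in place of $\delta$ and $\mu=1/N$, for depths up to $N^{c(h_*-h)}$. By \eqref{eq:cheb} with $k=\lceil1/(\delta\log N)\rceil$, the map $Z_T-\id$ is within $o(\rho)$ of $\mathcal P_k$ on $\Omega$.

Restricted to the inputs, $\mathcal P_k$ is a fixed subspace of $\R^{nN}$ of dimension $o(N)$. It does not depend on $h$, on $F$ or on the network. The squared norm of the projection of $F$ onto it has mean $o(1)$. By Markov's inequality, with probability $1-o(1)$ the distance from $F$ to this subspace is $1-o(1)$. On this event $\|x(T)-y\|\ge(1-o(1))\rho$ for all the networks in question.

\paragraph{Part (b).} Take $h=\lceil\log_\Lambda(C_2/\delta)\rceil+1$, $B=\sqrt n+2$ and $\eta=1/\delta$. Then $4K\eta\rho\le CN^{-3}\le\kappa$, so Lemma~\ref{lem:zoom} gives viability. After any module, each sample is within $2\sqrt N\rho\le\delta/(4Q)$ of its input. By \eqref{eq:rec},
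\[
\|r_j\|^2\le\langle r_{j-1},r_j\rangle=\|r_{j-1}\|^2-\frac{\eta\,|\E[r_{j-1}\varphi_j]|^2}{1+\eta\|\varphi_j\|^2}.
\]
By Lemma~\ref{lem:ridge}(ii), the expectation of the right side over $(w_j,b_j)$ is at most $(1-c/N)\|r_{j-1}\|^2$. Iterating proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:large}}
\paragraph{The hard labels.} This construction works for all $n\ge1$. Let $k\ge c/\delta$ be the largest integer with $(k+1)^n\le N/2$. Consider the vectors in $\R^N$ that are orthogonal, on the inputs, to all scalar polynomials of degree at most $k$ in each variable. They form a subspace of dimension at least $N/2$. An extreme point $(q_i)$ of its intersection with $[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$.

Put $y_i=x_i+\theta q_i\mathbf e_1$ with $\theta\in[\frac12,1]$. Then $L_0\ge1/16$ and $y-x\perp\mathcal P_k$.

Each difference that must be separated has the form $p+\theta p'$ with $|p|\ge\delta/Q$. If it is shorter than $N^{-4}$ for some $\theta$, then $|p'|\ge|p|/2$. So the bad values of $\theta$ have measure at most $4QN^{-3}$. There are at most $2N^2$ differences, and hence some $\theta$ gives separated labels.

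Fix $\beta\in\{\gamma,\gamma/2\}$. Suppose that $\Delta$ is real on $\Omega$, and holomorphic and $O(1/\delta)$ on $\Omega_R$ for some $R\asymp\delta^{1-\beta}$. Orthogonality and \eqref{eq:cheb} give $|\langle y-x,\Delta(x)\rangle|\le\zeta_\beta:=\exp(-c\delta^{-\beta})$. Therefore
\begin{equation}\label{eq:orth}
L(x+\Delta(x))\ge L_0+\tfrac12\|\Delta(x)\|^2-\zeta_\beta .
\end{equation}

\paragraph{Part (a).} Put $R=c_0\Lambda^{-1}\delta^{1-\gamma}$ and $R'=R/(2C_*)$. By Lemma~\ref{lem:plans}(iii), each $\Psi_{t,t+1}$ is holomorphic and $C/R$-Lipschitz on $\Sigma_R$. Let $\xi=\exp(-c_1\delta^{-\gamma/2})$, with $c_1$ so small that $2Q\delta\log^2(1/\xi)\le R/C_*$. Assume $T\le\xi^{-1/2}$.

We prove by induction that $\Delta_t=Z_t-\id$ is holomorphic on $\Omega_{R'}$, with
\[
\sup_{\Omega_{R'}}|\Delta_t|\le t\xi^{3/4},\qquad \max_i|\Delta_t(x_i)|\le\xi/2 .
\]
This is clear for $t=0$. Assume it for some $t<T$. Since $t\xi^{3/4}\le\xi^{1/4}\le R'$, the map $Z_t$ sends $\Omega_{R'}$ into $\Omega_{2R'}\subset\Sigma_R$. Thus $Z_{t+1}=\Psi_{t,t+1}\circ Z_t$ is holomorphic on $\Omega_{R'}$.

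Viability gives $\|\Delta_{t+1}(x)\|\le2$, so $|\Delta_{t+1}|\le2$ at some input. The Lipschitz bound on $\Psi_{t,t+1}$ then gives $|\Delta_{t+1}|\le C/R$ on $\Omega_{R'}$. Now \eqref{eq:orth} and $L(Z_{t+1}(x))\le L_0$ yield
\[
\max_i|\Delta_{t+1}(x_i)|\le\sqrt{2N\zeta_\gamma}\le\xi/2 .
\]

It follows that $|\Psi_{t,t+1}-\id|\le\xi$ on the $2Q\delta$-net $\{Z_t(x_i)\}$. The Lipschitz bound gives $|\Psi_{t,t+1}-\id|\le C$ on $\Omega_R$. Lemma~\ref{lem:small} improves this to $C\xi^{7/8}\le\xi^{3/4}$ on $\Omega_{2R'}$, which closes the induction. Finally, \eqref{eq:orth} gives $L(x(T))\ge L_0-\zeta_\gamma$.

\paragraph{Part (b).} Order the samples so that $D=|y_1-x_1|$ is the largest displacement. We may assume $D>0$.

A uniform unit vector $w$ satisfies $\Pr(|w\cdot p|<\theta|p|)\le C\theta$. Put $\sigma=cN^{-5}$. By a union bound, for each $i$ there is an orthonormal pair $w_i,w_i'$ with
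\[
|w_i\cdot(q-x_i)|\ge4\sigma,\qquad |w_i'\cdot(q-y_i)|\ge4\sigma\qquad\text{for all }q\in\{x_j,y_j\},\ j\ne i .
\]
Put $\varepsilon=\sigma D/(12N)$ and $K=C\sigma^{-1}\log N$. Choose trial targets $y_i'$ with $|y_i'-y_i|\le\varepsilon$.

The network has $N$ stages. At stage $i$, let $p$ be the current position of sample $i$. Put $v=((y_i'-p)\cdot w_i')w_i'$ and $v'=y_i'-p-v$, and apply in turn the shears
\[
z\mapsto z+v\,\frac{\phi(Kw_i\cdot(z-p))}{\phi(0)},\qquad z\mapsto z+v'\,\frac{\phi(Kw_i'\cdot(z-y_i'))}{\phi(0)} .
\]
They send $p$ exactly to $y_i'$.

We claim that every untreated sample stays within $\varepsilon$ of its input, and every treated sample within $\varepsilon$ of its trial target. As long as this holds, $|v|,|v'|\le2D$, and the argument of $\phi$ at each other sample has modulus at least $K\sigma$. Since $\phi(q)\le Ce^{-2|q|}$, each shear moves such a sample by at most $CDe^{-2K\sigma}\le\varepsilon/(2N)$. The claim follows by induction over the $2N$ shears.

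The final positions are thus $y_i'+E_i(y')$, where $E$ is continuous and $|E_i|\le\varepsilon$. By Brouwer's theorem the map $y'\mapsto y-E(y')$ has a fixed point. For this choice the loss is zero.

To realize the first shear, dilate the $w_i$-coordinate by $K$ with $O(\log K)$ linear blocks. Add the displacement in $O(1)$ equal parts, which is exact because $v\perp w_i$. Then undo the dilation. The second shear is realized in the same way, since $v'\perp w_i'$. Each stage therefore has $O(\log N)$ blocks.

At the end of every stage, the sum of squared errors is at most $\sum_i|y_i-x_i|^2-D^2+N(2D\varepsilon+4\varepsilon^2)$, so the loss is at most $L_0$. Taking the rest of the current stage as the plan proves viability. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}
\paragraph{Part (a).} Use the hard labels above. Choose $a'\in(0,1)$ with $(1+\kappa+3a')^{1-\gamma}\le(1+\kappa)^{1-\gamma/2}$. Then $(1+\kappa+3a')^h\le\delta^{-1+\gamma/2}$. Put $R=\frac12a'\delta^{1-\gamma/2}$ and $\zeta=\zeta_{\gamma/2}$.

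Suppose that the map $x\mapsto x(t)$ is holomorphic on $\Omega_R$ and within $R$ of $x\mapsto(x,0)$ there. Its values have imaginary part less than $2R$. By Lemma~\ref{lem:plans}(i), which holds in any dimension, any further $h$ blocks keep them in $\Sigma_{a'}$ and of size at most $C(1+\kappa)^h\le C/\delta$. By \eqref{eq:orth}, every plan at depth $t$ has loss at least $L_0-\zeta$.

Affordability then forces $\lambda[f_t]^2\le\zeta$. So $f_t$ moves the complex states by at most $C\sqrt{\zeta/\lambda}$. The supposition holds at $t=0$, and therefore holds for all $t\le T$ if $CT\sqrt{\zeta/\lambda}\le R$. This is true for $T,1/\lambda\le\Gamma$, once the constant in $\Gamma$ is so small that $\zeta\le\Gamma^{-4}$. The empty plan at depth $T$ gives $L(x(T))\ge L_0-\zeta$.

\paragraph{Part (b).} Write $(z,z')$ for the first $2n$ coordinates. The first block adds $\kappa z$ to $z'$. The next $h_++O(1)$ blocks multiply $z'$ by $1+\kappa$, until $z'=Kx$ with $C_2\le K\delta\le\Lambda C_2$. Each of the remaining $M$ blocks adds $v\,\phi(w\cdot z'-Kb)=v\,\phi_{w,b}(x)$ to $z$.

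Let $r=z-y$ be the current residual, so that $\|r\|\le1$. By Lemma~\ref{lem:ridge}(ii) at the points $x_i$, we can choose $(w,b)$ so that $m=\E[r\phi_{w,b}(x)]$ has $|m|\ge c\|r\|\sqrt{\delta/N}$. Take $v$ opposite to $m$, of length $\theta\|r\|/\sqrt{\delta N}\le\theta$, where $\theta\le\kappa/2$. Since $\lambda\le\delta$,
\[
L(z+v\phi_{w,b}(x))+4\lambda|v|^2\le L(z)-(c\theta-C\theta^2)\|r\|^2/N\le(1-c'/N)L(z)
\]
for a small constant $\theta$. This proves the rate. It also shows that each of these blocks, taken as a plan by itself, is charged at most $L_0$.

At an earlier depth, take as the plan the remaining linear blocks followed by the first nonlinear block. The linear blocks add at most $C\lambda\log N\le c'L_0/N$, so the charge is again at most $L_0$. \qed

\subsection{Proofs of the Lemmas}
\paragraph{Proof of Lemma~\ref{lem:plans}.} For real $q$ and $|\theta|\le1$ we have $|\tanh(q+i\theta)|\le2$ and $|\tanh'(q+i\theta)|\le\cos^{-2}\theta\le1+3|\theta|$. Choose $a$ so that $\kappa'=\kappa+3a$ satisfies $\kappa'<1$ and $1+\kappa'\le\Lambda$. This proves (i).

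Write $f=\id+G$. Since $G$ is real on $\R^n$, we have $|\im G(z)|\le\kappa'|\im z|$ on $\overline{\Sigma_a}$. For $p\in\Sigma_{(1-\kappa')a}$, the map $z\mapsto p-G(z)$ is thus a contraction of $\overline{\Sigma_a}$. Its fixed point $f^{-1}(p)$ is holomorphic in $p$ and has imaginary part at most $|\im p|/(1-\kappa')$. By (i),
\[
\|Df^{-1}(p)\|_{\rm op}\le\Lambda(1+C|\im p|),\qquad |\im f^{-1}(p)|\le\Lambda(1+C|\im p|)\,|\im p| .
\]
Choose $c_0\le(1-\kappa')a/4$ so small that
\[
\prod_{j<h}(1+2Cc_0\Lambda^{j-h})\le\exp\big(2Cc_0/(\Lambda-1)\big)\le2 .
\]
Start in $\Sigma_{c_0\Lambda^{-h}}$. By induction, after $j\le h$ inverse blocks the imaginary part is less than $2c_0\Lambda^{j-h}$ and the derivative has norm at most $2\Lambda^j$. This proves (ii).

For (iii), each of the at most $h+1$ forward blocks multiplies the imaginary part by at most $\Lambda$. It therefore stays below $2c_0<a$, and the Lipschitz constants multiply. \qed

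\paragraph{Proof of Lemma~\ref{lem:small}.} Put $D=(4\sqrt n+3)^n$, $\ell=RD^{-8}/\sqrt n$ and $m=\lceil\log(1/\xi)/(8\log D)\rceil\le\log(1/\xi)$. Fix $p\in\Omega$ and a cube $H\subset\Omega$ of side $\ell$ that contains $p$. Let $V\supset H$ be the closed complex ball of radius $\sqrt n\,\ell$ about $p$.

Let $\pi$ be the Taylor polynomial of $\psi$ at $p$ of total degree $m$. Cauchy's estimate on complex lines gives $|\psi-\pi|\le D^{-8m}\le\xi$ on $V$. So $|\pi|\le2\xi$ on $E\cap H$.

For large $C_*$ we have $\delta m^2\le\ell/(8n)$. Every point of $H$ is then within $2\sqrt n\,\delta$ of $E\cap H$, as one sees by first moving it to distance $\delta$ from the boundary. Markov's polynomial inequality gives $|\partial_i\pi|\le(2m^2/\ell)\sup_H|\pi|$ on $H$. Hence $\sup_H|\pi|\le2\xi+\frac12\sup_H|\pi|$, that is, $\sup_H|\pi|\le4\xi$.

A polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is at most $(2|z|+1)^m$ at $z\in\mathbb C$, by Bernstein's growth inequality. Applied in each variable, this gives $\sup_V|\pi|\le4\xi D^m\le4D\xi^{7/8}$. Thus $|\psi|\le(4D+1)\xi^{7/8}$ on $V$. Since $p$ was arbitrary, the lemma follows. \qed

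\paragraph{Proof of Lemma~\ref{lem:res}.} We choose $C_1$ large compared with the constants $C$ below, which do not depend on it. The hypotheses give $\delta\le1/C_1$ and $\Lambda^h\le1/\delta$.

Fix $t\le t'$ and $p\in\Omega$. Averaging over the event $|x-p|\le\delta$ produces an input in this ball with $|Z_t(x)-x|^2+|Z_{t'}(x)-x|^2\le\delta^8/2$. The point $Z_t(x)$ is within $2\delta$ of $p$, and $\Psi_{t,t'}$ moves it by at most $\delta^4$. Hence
\begin{equation}\label{eq:net}
|\Psi_{t,t'}-\id|\le\delta^4\quad\text{on some $2\delta$-net.}
\end{equation}

Put $R_j=C_1^{-j-1}\Lambda^{-h}$ and $q=\lceil\delta^{-1/2}\rceil$. We prove the following by induction on $j\le J$:
\begin{equation}\label{eq:claim}
\text{if }0\le t'-t\le q^j,\text{ then $\Psi_{t,t'}$ extends holomorphically to $\Omega_{R_j}$, with }|\Psi_{t,t'}-\id|\le\delta^{3/2}.
\end{equation}
The case $j=J$, $t=0$, $t'=T$ is the lemma.

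\emph{Base case.} Let $t'=t+1$. Lemma~\ref{lem:plans}(iii) would give only the scale $\Lambda^{-2h}$, so we compare the two inverse plans instead. Put $X=f_t\circ P_t^{-1}$ and $Y=P_{t+1}^{-1}$. Both are holomorphic and $C\Lambda^h$-Lipschitz on $\Sigma_{c_0\Lambda^{-h}}$, and $X=Y\circ\Psi_{t,t+1}$ on $\R^n$.

By \eqref{eq:net}, $|X-Y|\le C\delta^3$ on a $2\delta$-net. The Lipschitz bound then gives $|X-Y|\le C$ on $\Omega_{c_0\Lambda^{-h}}$. Lemma~\ref{lem:small} with $\xi=\delta^3$ applies to $(X-Y)/C$, because $\delta\log^2(1/\delta)\le\Lambda^{-h}/C_1$. It gives $|X-Y|\le C\delta^{21/8}$ on $\Omega_{R_0}$.

For $z\in\Omega_{R_0}$, the blocks of $P_{t+1}$ carry $Y(z)$ to $z$ within $\Sigma_{a/2}$. They are $\Lambda$-Lipschitz on $\Sigma_a$. So the orbit of $X(z)$ stays within
\[
C\Lambda^h\delta^{21/8}\le C\delta^{13/8}\le\delta^{3/2}<a/2
\]
of the orbit of $Y(z)$. Thus $P_{t+1}\circ X$ is holomorphic on $\Omega_{R_0}$ and satisfies \eqref{eq:claim}.

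\emph{Induction step.} Let $j<J$ and $t'-t\le q^{j+1}$. Then $\Psi_{t,t'}$ is a composition of at most $q$ maps covered by level $j$. Their total displacement is at most $q\delta^{3/2}\le2\delta\le R_j/2$. The composition is therefore holomorphic on $\Omega_{R_j/2}$ and within $1$ of the identity there. It agrees with $\Psi_{t,t'}$ at real points.

Since $\delta\log^2(1/\delta)\le R_j/C_1$, we may apply Lemma~\ref{lem:small} with $\xi=\delta^4$ and the net from \eqref{eq:net}. It gives $|\Psi_{t,t'}-\id|\le C_*\delta^{7/2}\le\delta^{3/2}$ on $\Omega_{R_j/(2C_*)}\supset\Omega_{R_{j+1}}$. \qed

\paragraph{Proof of Lemma~\ref{lem:zoom}.} The horizon of the trainable block ends exactly at the end of its module. Hence $g_h(v_j)=\E[r_{j-1}\varphi_j]+\|\varphi_j\|^2v_j$, with coefficients that are continuous functions of $v_1,\dots,v_{j-1}$ alone. The update of $v_j$ is affine in $v_j$, with multiplier in $[0,4\eta/(4\eta+1)]$. By induction on $j$ it converges, and its limit is
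\[
v_j=-\frac{\eta\,\E[r_{j-1}\varphi_j]}{1+\eta\|\varphi_j\|^2}.
\]
This gives \eqref{eq:rec}. Consequently $\|r_j\|\le\|r_0\|$ and $|v_j|\le2\eta\|r_0\|$, so the trainable block has $[f]=2K|v_j|\le\kappa$.

Every state inside module $j$ equals $K'z_{j-1}$ or $K'z_j$ for some $1\le K'\le\Lambda^{h-1}$. At most $h-1$ linear blocks remove the factor $K'$, which proves viability. \qed

\paragraph{Proof of Lemma~\ref{lem:ridge}.} (i) Put $m(\omega)=\E[re^{-i\omega\cdot z}]$ and $g(w,b)=\E[r\phi_{w,b}(z)]$. The Fourier transform $\hat\phi(q)=2\pi\sin q/\sinh(\pi q/2)$ is bounded below by a positive constant on $[0,1]$. By Plancherel's theorem in $b$,
\[
\int_\R|g(w,b)|^2db=\frac1{2\pi K^2}\int_\R|\hat\phi(q/K)|^2|m(qw)|^2dq\ge cK^{-n-1}\int_0^K|m(qw)|^2q^{n-1}dq .
\]
Since $\phi(q)\le Ce^{-2|q|}$, the range $|b|>B$ contributes at most $Ce^{-4K\ell}\|r\|^2$ to the left side. Averaging over $w$ proves (i).

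(ii) The points $z_i$ are $\delta/(2Q)$-separated and lie in a fixed ball. A slab of width $\delta$ thus contains at most $C\delta^{1-n}=C\delta N$ of them. Summing over parallel slabs, and using $K\delta\ge1$ and the decay of $\phi$, gives the first bound.

For the second, fix a nonzero smooth even function $0\le\vartheta\le1$ supported in the unit ball. Then
\[
\int_{|\omega|\le K}|m|^2d\omega\ge\int\vartheta(\omega/K)|m|^2d\omega=\frac{K^n}{N^2}\sum_{i,j}r_i\cdot r_j\,\hat\vartheta(K(z_i-z_j)).
\]
Separation and the decay of $\hat\vartheta$ give $\sum_{j\ne i}|\hat\vartheta(K(z_i-z_j))|\le C(K\delta)^{-n-1}$. This is at most $\hat\vartheta(0)/2$ if $C_2$ is large. By diagonal dominance, the right side of the display is at least $cK^n\|r\|^2/N$. Part (i) with $\ell=1$ now gives
\[
\Ew|g|^2\ge\Big(\frac c{KN}-Ce^{-4K}\Big)\|r\|^2\ge c'\delta\|r\|^2/N
\]
for large $N$. \qed

\end{document}
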